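# Strong Amplification from Two Rounds of Alternating Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-round alternating shuffler of Balle, Bell and Gascón places $n$ messages in a square grid, permutes every row, and then permutes every column. They proved that it amplifies $\epsilon_0$-local differential privacy to $\epsilon=O(e^{5\epsilon_0/2}\log(1/\delta)/\sqrt n)$ for constant $\epsilon_0$. They asked whether a public random placement of the clients allows it to match a uniform shuffler.

We show that it does. Whenever $e^{\epsilon_0}\le cn/\log^4(n/\delta)$, two rounds give the optimal rate $\epsilon=O(e^{\epsilon_0/2}\sqrt{\log(1/\delta)/n})$. This range is within a polylogarithmic factor of the range for uniform shuffling. If a $\gamma$-fraction of the clients collude with the server, the result holds with $(1-\gamma)^2n$ in place of $n$. Without the public placement we obtain the same rate for $e^{\epsilon_0}\le c\sqrt n/\log(1/\delta)$, and for inverse-polynomial $\delta$ this threshold is tight up to a constant factor.

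## 1 Introduction

In the shuffle model of differential privacy (DP), clients randomize their own data and a shuffler hides who sent which message [4, 5, 6]. A central result about this model is privacy amplification: uniformly permuting $n$ reports that each satisfy $\epsilon_0$-local DP gives central privacy $\epsilon=O(e^{\epsilon_0/2}\sqrt{\log(1/\delta)/n})$ [7, 8]. The exponent $1/2$ is optimal. It allows $e^{\epsilon_0}$ to be nearly as large as $n$, so that each client adds very little noise.

A uniform permutation is costly to implement when one untrusted server relays all traffic. Balle, Bell and Gascón [2] therefore introduced *alternating shuffling*, which only permutes groups of $\sqrt n$ messages, and implemented it with $O(\sqrt n)$ communication per client. Their amplification theorem for two rounds has exponent $5/2$ and assumes $\epsilon_0=O(1)$. They also showed that two rounds can fail to amplify once $e^{\epsilon_0}\gg\sqrt n$. That example needs a particular arrangement of the inputs, and the first open problem in their conclusion asks whether a public random arrangement restores the uniform-shuffling bound. They call this *strong amplification*.

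In this work we prove strong amplification for two rounds with a public random arrangement, for all $e^{\epsilon_0}$ up to $n/\mathrm{polylog}(n/\delta)$. The result holds for every local randomizer and every dataset, and it tolerates colluding clients. We also locate the point at which the public arrangement becomes necessary. The functionality is unchanged, so the implementation in [2] applies as it stands.

Section 2 fixes the model. Section 3 outlines the argument and its relation to earlier work. Section 4 states the results, and Appendix A proves them.

## 2 Setup

### 2.1 Preliminaries

Logarithms are natural. Throughout, $\epsilon_0>0$, $\lambda=e^{\epsilon_0}$ and $0<\delta\le1/2$. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements. We write $H$, $\mathrm{MI}$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance.

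**Differential privacy.** We write $A\simeq_{\epsilon,\delta}B$ if $\Pr[A\in E]\le e^\epsilon\Pr[B\in E]+\delta$ for all events $E$, and likewise with $A$ and $B$ exchanged. A local randomizer $R$ maps an input $x$ to a message with law $P_x$ on a finite set $\mathcal Y$. None of our bounds depends on $|\mathcal Y|$. The randomizer is $\epsilon_0$-LDP if $P_x\le\lambda P_{x'}$ for all $x,x'$. Our benchmark is the following bound.

**Theorem 1 ([8], as stated in [2, Theorem 2]).** *If $\lambda\le n/(8\log(2/\delta))-1$, then uniformly shuffling $n$ reports of an $\epsilon_0$-LDP randomizer is $(\epsilon,\delta)$-DP with*
$$\epsilon=\epsilon_{\rm clones}(\epsilon_0,\delta,n):=\log\left(1+(\lambda-1)\left(\sqrt{\frac{32\log(4/\delta)}{(\lambda+1)n}}+\frac4n\right)\right).$$

**The privacy blanket.** Following [3], define a number $\beta$ and a probability distribution $Q$ by $\beta Q(y)=\inf_xP_x(y)$. For an $\epsilon_0$-LDP randomizer,
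$$\beta Q\le P_x\le\lambda\beta Q\quad\text{for all }x,\qquad\text{and hence}\qquad 1/\lambda\le\beta\le1.\tag{1}$$
Let $\mathcal U_m(x)$ be the uniform shuffle of one sample from $P_x$ and $m-1$ samples from $Q$, all independent.

**Tail bounds.** If $Z$ is a sum of independent indicators, $0<\theta<1$ and $z\ge e^2\,\mathbb EZ$, then
$$\Pr[Z\le(1-\theta)\mathbb EZ]\le e^{-\theta^2\mathbb EZ/2},\quad\Pr[Z\ge(1+\theta)\mathbb EZ]\le e^{-\theta^2\mathbb EZ/3},\quad\Pr[Z\ge z]\le e^{-z}.\tag{2}$$
By [13, Theorem 4], these bounds also hold when $Z$ or $Z-1$ is hypergeometric.

### 2.2 Setting & Threat Model

**Functionality.** There are $n=k^2\ge4$ clients, each with one message. The shuffler $\mathcal A^2_\pi$ assigns the clients to the cells of a $k\times k$ grid by a public, uniformly random bijection $\pi$. It applies independent, secret, uniform permutations first within each row and then within each column, and outputs the grid of messages. The shuffler $\mathcal A^2$ does the same starting from a fixed assignment. We analyze these ideal functionalities.

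**Threat model.** The dataset and a set of at most $\gamma n$ corrupt clients are fixed before $\pi$ is drawn. Each honest client $u$ submits $R(x_u)$. The corrupt clients submit arbitrary messages, which may depend on $\pi$ but not on the honest messages. The adversary sees $\pi$, the output, and the output position of each corrupt client's message. The protocol is $(\epsilon,\delta)$-DP if changing the input of one honest client, the *target*, gives $(\epsilon,\delta)$-indistinguishable views.

The result we improve is the following.

**Theorem 2 ([2, Theorems 3 and 4]).** *For $\epsilon_0=O(1)$ and large $n$, applying $\mathcal A^2$ to $\epsilon_0$-LDP reports is $(\epsilon,O(\delta))$-DP with $\epsilon=O(e^{5\epsilon_0/2}\log(1/\delta)/\sqrt n)$. For $\mathcal A^2_\pi$ with up to $\gamma n$ corrupt clients, the same holds with $\epsilon$ divided by $1-\gamma$.*

## 3 Overview of Contributions

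**The obstacle at $e^{\epsilon_0}\approx\sqrt n$.** By (1), each honest message is with probability $\beta$ a sample from $Q$. The usual analysis reveals all other messages, together with their senders, and hides the target among the $\beta n$ blanket samples.

In a grid this fails when $\beta\ll1/\sqrt n$. The target's row then typically contains no blanket sample, so the revealed messages identify the target's column by elimination. A proof must therefore use the adversary's uncertainty about the senders of the *non-blanket* messages, although these come from a worst-case dataset.

**Hiding the target with good probability.** We replace the target's message and most blanket samples by a blank symbol, and ask which blank in the output belongs to the target. The key quantity is $d=\sum_y\max_xP_x(y)$, an effective alphabet size.

With a random arrangement, the columns carry only $O(d\log^2n)$ nats of information about the rows. On the other hand, (1) gives $d\le\lambda\beta$, so a randomizer with a large effective alphabet also produces many blanks. The information per blank is thus $O(\lambda\log^2n/n)$. Since the blank clients are exchangeable, the posterior of the target's position is usually close to uniform over all blanks.

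**Making the failure probability negligible.** An entropy bound leaves a failure probability far larger than a useful $\delta$. To reduce it, we apply the bound in $O(\log(n/\delta))$ subgrids that meet only in the target's cell. Given the clients they contain, these subgrids are independent. It follows that, with overwhelming probability, almost every subgrid through the target hides it. An averaging argument transfers this to the whole grid while losing an arbitrarily small fraction of the blanks.

### 3.1 Related Work

The closest work is [2], and Table 1 compares the bounds. We know of no later improvement to its two-round theorem.

| Shuffler | Range of $e^{\epsilon_0}$ | Order of $\epsilon$ | Source |
|---|---|---|---|
| Uniform | $\lesssim n/\log(1/\delta)$ | $e^{\epsilon_0/2}\sqrt{\log(1/\delta)/n}$ | [7, 8] |
| $\mathcal A^2$, $\mathcal A^2_\pi$ | $O(1)$ | $e^{5\epsilon_0/2}\log(1/\delta)/\sqrt n$ | [2] |
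| $\mathcal A^2_\pi$ | $\lesssim n/\log^4(n/\delta)$ | $e^{\epsilon_0/2}\sqrt{\log(1/\delta)/n}$ | Theorem 3 |
| $\mathcal A^2$ | $\lesssim\sqrt n/\log(1/\delta)$ | $e^{\epsilon_0/2}\sqrt{\log(1/\delta)/n}$ | Theorem 4 |

*Table 1: Amplification bounds without corrupt clients.*

Strong amplification is also known for differentially oblivious shufflers [10, 18] and imperfect shufflers [9] with small enough parameters. These results do not apply here, because $\mathcal A^2_\pi$ is not differentially oblivious with any useful parameters [2, Section 4.5]. For the same reason, two rounds are far from a uniform permutation. Håstad's mixing theorem [12] concerns larger numbers of rounds.

Our proofs borrow several ideas.

- The blanket decomposition and the likelihood-ratio formula in Lemma 11 are from [3]. See [16, 17] for refinements.
- Appendix A.6 uses the clone argument of [7].
- Lemma 8 is a two-dimensional relative of bounds comparing randomly permuted samples with i.i.d. samples [11, 15]. It exposes the columns in random order, as in Radhakrishnan's proof of Brégman's theorem [14].
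- Boosting through subgrids with a common cell is modeled on the sunflower argument of Abbe and Sandon [1] and on Hoeffding's treatment of U-statistics [13]. Abbe and Sandon boost the success of a decoder, whereas we boost a bound on what any observer can infer.

## 4 Properties of Two-Round Alternating Shuffling

Our upper bounds are expressed through
$$\epsilon_\star(\epsilon_0,\delta,\nu):=\log\left(1+(\lambda-1)\sqrt{\frac{16\log(2/\delta)}{(\lambda+1)\nu}}\right)\le4e^{\epsilon_0/2}\sqrt{\frac{\log(2/\delta)}{\nu}}.$$
Note that $\epsilon_\star(\epsilon_0,\delta,n)\le\epsilon_{\rm clones}(\epsilon_0,\delta,n)$.

### 4.1 Public Randomness Gives Strong Amplification

**Theorem 3.** *Let $R$ be $\epsilon_0$-LDP, let at most $\gamma n$ clients be corrupt, and put $\nu=(1-\gamma)^2n$. If*
$$e^{\epsilon_0}\le\frac{\nu}{C\log^4(n/\delta)},$$
*then applying $\mathcal A^2_\pi$ to the reports is $(\epsilon_\star(\epsilon_0,\delta,\nu),\delta)$-DP.*

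For $\gamma=0$, the conclusion of Theorem 1 therefore holds for $\mathcal A^2_\pi$ throughout this range. The exponent $1/2$ cannot be lowered, because the adversary can always reshuffle the output uniformly. Nor can a round be removed, since one round mixes the target with only $\sqrt n$ messages.

**Corrupt clients.** The factor $(1-\gamma)^2$ has a direct explanation. The adversary can discard every column that received a corrupt message from the target's row. About $(1-\gamma)\sqrt n$ columns remain, and each holds about $(1-\gamma)\sqrt n$ honest messages.

### 4.2 A Fixed Arrangement Gives Strong Amplification up to a Threshold

In this subsection all clients are honest.

**Theorem 4.** *If $R$ is $\epsilon_0$-LDP and $e^{\epsilon_0}\le\sqrt n/(C\log(2/\delta))$, then applying $\mathcal A^2$ to the reports is $(\epsilon_\star(\epsilon_0,\delta,n),\delta)$-DP.*

This is consistent with the impossibility result [2, Theorem 5], whose example has $e^{\epsilon_0}\gg\sqrt n$. A finer analysis of that example shows that the range in Theorem 4 is the right one.

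**Theorem 5.** *Let $\delta<1/20$, and let $R$ be binary randomized response with $e^{\epsilon_0}\ge\max\{3,\ \sqrt n/\log(1/(20\delta))\}$. If applying $\mathcal A^2$ to the reports is $(\epsilon,\delta)$-DP, then*
$$e^\epsilon-1\ge\frac{e^{\epsilon_0}}{4\sqrt n}.$$

This forces $\epsilon>\epsilon_\star(\epsilon_0,\delta,n)$ as soon as $e^{\epsilon_0}>256\log(2/\delta)$. For $\delta\le1/40$ with $\log(1/\delta)=o(n^{1/4})$, the bound of Theorem 4 therefore stops holding at $e^{\epsilon_0}=\Theta(\sqrt n/\log(1/\delta))$.

### 4.3 Alternating Shuffling Preserves the Privacy Blanket

Both upper bounds follow from a reduction to uniform shuffling. Fix the target, the other honest inputs and the adversary. Let $\mathsf{View}(x)$ be the adversary's view when the target holds $x$.

**Theorem 6.** *Let $R$ be $\epsilon_0$-LDP and $0<\xi\le1/2$. Assume one of the following.*

*(a) The shuffler is $\mathcal A^2_\pi$, at most $\gamma n$ clients are corrupt, and $\nu:=(1-\gamma)^2n\ge C\xi^{-9}\lambda\log^4(n/\delta)$.*

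*(b) The shuffler is $\mathcal A^2$, all clients are honest, $\nu:=n$, and $\sqrt n\ge C\xi^{-4}\lambda\log(2/\delta)$.*

*Put $m=\lfloor(1-\xi)\beta\nu\rfloor$. There is a randomized map $\Phi$, not depending on $x$, such that for every $x$,*
$$\mathrm{TV}\big(\mathsf{View}(x),\ \Phi(\mathcal U_m(x))\big)\le\delta.$$

The blanket analysis of a uniform shuffler reduces it to $\mathcal U_m$ with $m=1+\mathrm{Bin}(n-1,\beta)$ [3]. Without corruptions, Theorem 6 gives the same reduction with $m=(1-o(1))\beta n$ whenever $\lambda$ is of smaller order than the threshold in Theorem 3 or 4. Bounds for $\mathcal U_m$ that are tailored to a particular randomizer therefore carry over as well.

## 5 Conclusion

Two rounds of alternating shuffling amplify local privacy at the rate of a uniform shuffler. A fixed arrangement suffices up to $e^{\epsilon_0}\approx\sqrt n/\log(1/\delta)$, and a public random arrangement extends this to $n/\log^4(n/\delta)$. Two questions remain.

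**Can the Remaining Logarithms Be Removed?** Theorem 1 reaches $e^{\epsilon_0}\approx n/\log(1/\delta)$. We do not prove strong amplification between our threshold and that one. Two of our four logarithms come from the entropy bound, and two from passing to subgrids.

**How Large Must $n$ Be?** The formula for $\epsilon_\star$ is explicit, but the constant $C$ governing its range is large and we have not optimized it. Guarantees at practical population sizes would need a sharper version of the boosting step.

## A Proofs from Section 4

### A.1 Blanks and crowd size

Consider the setting of Theorem 6, with client 1 as the target. Put $\theta=\xi/10$ and $\beta'=(1-\theta)\beta$.

In the *blanked execution*, the target sends a new symbol $\bot$. Every other honest client $u$ independently sends $\bot$ with probability $\beta'$, and sends $y\in\mathcal Y$ with probability $P_{x_u}(y)-\beta'Q(y)$. Write $\tilde P_u$ for the law of client $u$'s message. Clients who send $\bot$ are *blank*. This execution does not depend on $x$. We recover the real one by replacing the target's $\bot$ with a sample from $P_x$, and every other $\bot$ with an independent sample from $Q$.

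Let $\sigma(u)=(I_u,J_u)$ be the cell of client $u$ after the row permutations. Define the *blanked view* $V$ as follows.

- In case (a), $V$ consists of the set of blank clients, the row of every client, the cell of every corrupt client, and the multiset of honest messages in each column.
- In case (b), $V$ consists of the multiset of messages in each column.

The real view can be generated from $V$ and the column multisets after replacement, by a randomized map $\Psi$ that does not depend on $x$. In case (b), $\Psi$ orders each column uniformly. In case (a), $\sigma$ is a uniform bijection, and given $\sigma$ the arrangement $\pi$ is uniform among those with the same rows. So $\Psi$ samples $\pi$ from the rows, inserts the corrupt messages, and orders each column uniformly.

Let $b_j$ be the number of $\bot$'s in column $j$. Define
$$\mu(j)=\Pr[J_1=j\mid V],\qquad\Lambda=\frac{b_{J_1}}{\mu(J_1)}.$$
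We call $\Lambda$ the *crowd size*. It is the reciprocal of the posterior probability of the target's own $\bot$.

**Lemma 7.** *If $m\ge1$ is an integer and $\Pr[\Lambda<m]\le\delta$, then the conclusion of Theorem 6 holds for this $m$.*

*Proof.* Given $V$, regard the $\bot$'s as distinct tokens. Let $T$ be a uniform token in column $J_1$. The real view is obtained by filling $T$ from $P_x$, filling the other tokens from $Q$, and applying $\Psi$.

A token in column $j$ equals $T$ with conditional probability $\mu(j)/b_j$. Call it heavy if this exceeds $1/m$. Add $m$ dummy tokens. Let $T'=T$ if $T$ is not heavy, and let $T'$ be a uniform dummy otherwise. Then $\Pr[T'\ne T]=\Pr[\Lambda<m]\le\delta$, and given $V$ every atom of $T'$ has mass at most $1/m$.

The vertices of the polytope $\{z:0\le z_t\le1/m,\ \sum_tz_t=1\}$ are the uniform distributions on $m$-sets. Given $V$, we can therefore sample an $m$-set $S$ of tokens such that a uniform element of $S$ has the law of $T'$.

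The map $\Phi$ samples $V$ and $S$, and writes its $m$ inputs on the tokens of $S$ in a fixed order. It fills the other tokens from $Q$, discards the dummies, and applies $\Psi$. On input $\mathcal U_m(x)$, this is the real procedure with $T'$ in place of $T$. ∎

### A.2 The columns carry little information about the rows

**Lemma 8.** *Let $A$ be a set of $s\ge1$ cells of an $a\times a$ grid, with $r_i$ cells in row $i$ and $c_j$ cells in column $j$. Place $s$ clients on $A$ by a uniform bijection. They send independent messages with laws $F_u$, where $\sum_y\max_uF_u(y)\le d$. Let $\mathsf{Row}$ record each client's row, and let $\mathsf{Col}$ list each column's messages in an independent uniform order. With $\bar F=\frac1s\sum_uF_u$ and $h=1+\log a$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathsf{Col}\mid\mathsf{Row})\,\big\|\,\bar F^{\otimes s}\big)\le dh^2\sum_{(i,j)\in A}\frac1{r_ic_j}.$$
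*If $A$ is a uniformly random $s$-set, the right side has expectation at most $dh^2a^2/s$.*

*Proof.* We begin with a variance bound. Use the inner product $\langle f,f'\rangle=\sum_yf(y)f'(y)/\bar F(y)$ on the support of $\bar F$, and put $v_u=F_u-\bar F$. Then $\sum_uv_u=0$, and
$$\frac1s\sum_u\|v_u\|^2\le\sum_y\frac{\frac1s\sum_uF_u(y)^2}{\bar F(y)}\le d.$$
Let $X_z$ be the occupant of cell $z$. Since $\sum_uv_u=0$, we have $\mathbb E\langle v_{X_z},v_{X_{z'}}\rangle\le0$ for $z\ne z'$. Using $\mathrm{KL}\le\chi^2$, every fixed probability vector $\alpha$ on $A$ therefore satisfies
$$\mathbb E\,\mathrm{KL}\Big(\sum_z\alpha_zF_{X_z}\,\Big\|\,\bar F\Big)\le\mathbb E\Big\|\sum_z\alpha_zv_{X_z}\Big\|^2\le d\sum_z\alpha_z^2.\tag{3}$$

Fix an order of the columns and read $\mathsf{Col}$ column by column. Let $Y_t$ be the $t$-th message and $U_t$ its sender. By the chain rule and convexity, the quantity to be bounded is at most
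$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_t\mid\mathsf{Row},U_{<t},Y_{<t})\,\big\|\,\bar F\big).\tag{4}$$

Suppose step $t$ is in column $j$, with $g$ cells of that column still unread. Let $s_{ij}$ count the cells of $A$ in row $i$ that lie in column $j$ or a later column. The conditioning in (4) determines the cells already read and their occupants. The next cell is uniform among the $g$ unread cells of column $j$. If it is $(i,j)$, its occupant is uniform among the $s_{ij}$ unread clients of row $i$.

Hence the conditional law of $Y_t$ is $\sum_z\alpha_zF_{X_z}$, where each row $i$ with $(i,j)\in A$ unread gives weight $1/(g\,s_{ij})$ to each of its $s_{ij}$ unread cells. These weights depend only on the order in which the cells are read, which is independent of the placement. So (3) applies conditionally on that order.

Each cell of $A$ in column $j$ is unread with probability $g/c_j$. Thus term $t$ of (4) is at most
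$$\frac d{g\,c_j}\sum_{i:(i,j)\in A}\frac1{s_{ij}}.$$
Summing over $g\le c_j$ and over $j$ bounds (4) by $dh\sum_{(i,j)\in A}1/(c_js_{ij})$. This holds for every order of the columns. Under a uniform order, $s_{ij}$ is uniform on $\{1,\dots,r_i\}$, so $\mathbb E[1/s_{ij}]\le h/r_i$. This proves the first claim.

For the second claim let $N=a^2$. By symmetry, the identity $\frac1r\binom{a-1}{r-1}=\frac1a\binom ar$, and Vandermonde's identity,
$$\mathbb E\sum_{(i,j)\in A}\frac1{r_ic_j}=\frac s{\binom{N-1}{s-1}}\sum_{r,c\ge1}\frac1{rc}\binom{a-1}{r-1}\binom{a-1}{c-1}\binom{(a-1)^2}{s+1-r-c}\le\frac sN\cdot\frac{\binom{N+1}{s+1}}{\binom{N-1}{s-1}}=\frac{N+1}{s+1}\le\frac Ns.$$
∎

### A.3 The crowd is large with good probability

Conditioning case (a) on the set of blank clients gives an instance of the following model.

A *grid experiment* of side $a$ has $N=a^2$ clients, of whom $\eta N$ are honest and the rest are corrupt. A fixed set of $M$ honest clients, including client 1, always send $\bot$. The other honest clients never do. Honest messages are independent, with laws $F_u$ satisfying
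$$\sum_{y\in\mathcal Y\cup\{\bot\}}\max_uF_u(y)\le d.$$
In particular $d\ge1$. The placement $\sigma$ is a uniform bijection, independent of the messages. The quantities $V$, $b_j$, $\mu$ and $\Lambda$ are defined as in case (a).

**Lemma 9.** *In a grid experiment, put $\rho=(1+\log a)\sqrt{d/(\eta M)}$. For $0<\theta<1$,*
$$\Pr[\Lambda<(1-\theta)\eta M]\le26\rho/\theta^2.$$
*The same bound holds conditionally on the cell of client 1.*

*Proof.* Relabeling rows and columns preserves the experiment and the value of $\Lambda$. So $\Lambda$ is independent of $\sigma(1)$, and it suffices to prove the first claim. We may assume $\rho\le1/4$. We bound $\mathbb E\Lambda$ from above and $\mathbb E\log\Lambda$ from below.

*Step 1: the mean.* We have $\mathbb E\Lambda=\mathbb E\sum_{j:\mu(j)>0}b_j$. If $\mu(j)>0$, then cell $(I_1,j)$ has an honest occupant. Therefore
$$\mathbb E\Lambda\le\sum_{u\text{ blank}}\Pr[\text{the occupant of }(I_1,J_u)\text{ is honest}].$$
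A client $u\ne1$ shares a row or column with client 1 with probability at most $2/a$. Otherwise $(I_1,J_u)$ is a third cell, whose occupant is honest with probability $(\eta N-2)/(N-2)\le\eta$. So $\mathbb E\Lambda\le1+M(\eta+2/a)$. Since $M\le\eta a^2$, we have $1/(\eta a)\le(\eta M)^{-1/2}\le\rho$, and hence
$$\mathbb E\frac\Lambda{\eta M}\le1+\rho^2+2\rho\le1+3\rho.\tag{5}$$

*Step 2: the entropy.* Let $q=\lceil\rho M\rceil$. As $\rho M\ge1$, we have $q\le2\rho M\le M/2$. Fix $q$ blank clients and call them *tracked*.

List the honest messages of each column in uniform order, and call the positions in these lists *slots*. Let $K$ record the cells of the corrupt clients, $\mathsf{Row}$ the rows of the honest clients, and $\mathsf{Col}$ the lists. Put $V'=(K,\mathsf{Row},\mathsf{Col})$. Let $\mathsf I$, $\mathsf J$ and $\mathsf T$ be the vectors of rows, columns and slots of the tracked clients.

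Given $V'$, client 1 occupies a specified $\bot$-slot of column $j$ with probability $\mu(j)/b_j$. The conditional entropy of its slot is thus $\mathbb E\log\Lambda$. By symmetry the same is true for each blank client, so
$$H(\mathsf T\mid V')\le q\,\mathbb E\log\Lambda.$$

Let $\mathbb P$ be the law of $(V',\mathsf T)$, and define a reference law $\mathbb Q$ as follows. Draw $(K,\mathsf{Row})$ as under $\mathbb P$. Choose $\mathsf T$ uniformly among the injections of the tracked clients into the slots, and write $\bot$ in those slots. Fill the other slots independently from the average law of the untracked honest clients.

Write $(M)_q=M(M-1)\cdots(M-q+1)$. Under $\mathbb Q$, given a value of $V'$ containing $M$ symbols $\bot$, the vector $\mathsf T$ is uniform over the $(M)_q$ injections into the $\bot$-slots. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\log(M)_q-H(\mathsf T\mid V')\ge q\log(M-q)-q\,\mathbb E\log\Lambda.\tag{6}$$

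Now apply the chain rule in the other order. Under $\mathbb P$, the vector $\mathsf T$ is a uniform injection given $K$. So
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm{MI}(\mathsf T;\mathsf{Row}\mid K)+\mathbb E\,\mathrm{KL}\big(\mathbb P_{\mathsf{Col}\mid K,\mathsf{Row},\mathsf T}\,\big\|\,\mathbb Q_{\mathsf{Col}\mid K,\mathsf{Row},\mathsf T}\big).$$

Consider the first term. Given $(K,\mathsf I,\mathsf J)$, the variables $\mathsf{Row}$ and $\mathsf T$ are independent. Their conditional laws depend only on $(K,\mathsf I)$ and $(K,\mathsf J)$, respectively. By data processing, the term is at most
$$\mathrm{MI}(\mathsf I;\mathsf J\mid K)\le2q\log a-\log(\eta N)_q\le q\log\frac N{\eta N-q}.$$

For the second term, condition on $(K,\mathsf I,\mathsf T)$. The $s=\eta N-q\ge\eta N/2$ untracked honest clients are placed uniformly on the set $A$ of remaining cells. Their messages fill the remaining slots of each column in uniform order. Unconditionally, $A$ is a uniform $s$-set. By Lemma 8, the term is at most $dh^2N/s\le2dh^2/\eta=2\rho^2M$.

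Combine these bounds with (6). Using $\eta N\ge M$ and $\log(1-z)\ge-2z$ on $[0,1/2]$, we get
$$\mathbb E\log\frac\Lambda{\eta M}\ge2\log\Big(1-\frac qM\Big)-\frac{2\rho^2M}q\ge-10\rho.\tag{7}$$

*Step 3: concentration.* The function $\psi(z)=z-1-\log z$ is nonnegative, and it is at least $\theta^2/2$ for $z\le1-\theta$. By (5) and (7), $\mathbb E\,\psi(\Lambda/(\eta M))\le13\rho$. Markov's inequality finishes the proof. ∎

### A.4 The crowd is large with overwhelming probability

**Lemma 10.** *Consider a grid experiment of side $k$, with $n=k^2$. If $0<\theta\le1/10$ and $\eta M\ge C\theta^{-8}d\log^4(n/\delta)$, then*
$$\Pr[\Lambda<(1-8\theta)\eta M]\le\delta.$$

*Proof.* Put
$$\ell=\log(n/\delta),\qquad L=\lceil3\ell/\theta\rceil,\qquad a=\lceil k/L\rceil,\qquad w=\eta Ma^2/n.$$
The hypothesis gives $n\ge C\theta^{-8}$. We also have $L\le4\ell/\theta$, $L(a-1)\le k-1$, $1+\log a\le\ell$, and
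$$\eta^2a^2\ge w\ge\eta M/L^2\ge(C/16)\,\theta^{-6}d\,\ell^2.\tag{8}$$

A *window* is a product of $a$ rows and $a$ columns that contains the target's cell. The clients lying in a window $W$ define a grid experiment of side $a$, with the same bound $d$. Let $V_W$, $b^W_j$, $\mu_W$ and $\Lambda_W$ be its view, blank counts, posterior and crowd size, evaluated at these clients' actual cells and messages.

Call $W$ *good* if $\Lambda_W\ge(1-3\theta)w$, and *bad* otherwise. Let $\phi$ be the fraction of windows that are bad. It is a function of $\sigma$ and the messages.

*Step 1: almost all windows are good.* We claim that
$$f:=\Pr[\phi>2\theta]\le2e^{-3\ell}/\theta.\tag{9}$$

Choose windows $W_1,\dots,W_L$ uniformly, subject to any two sharing no row or column except the target's. This is possible because $L(a-1)\le k-1$. Any two of them meet only in the target's cell, and each is marginally uniform.

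Let $S$ count the bad windows among them. Given $\sigma$ and the messages, $S/L\in[0,1]$ has mean $\phi$. If $\phi>2\theta$, then $S>\theta L$ with conditional probability at least $\theta$. Hence $f\le\Pr[S>\theta L]/\theta$.

Call a window *balanced* if it has at least $(1-\theta)\eta a^2$ honest clients and at least $(1-\theta)Ma^2/n$ blank clients. In $W_i$, each of these counts is one plus a hypergeometric variable. Their means are at least $\eta a^2$ and $Ma^2/n$, respectively, and both numbers are at least $w$. By (2) and (8), some $W_i$ is unbalanced with probability at most $2Le^{-\theta^2w/2}\le e^{-3\ell}$.

Condition on the target's cell, on the $L$ windows, and on the set of clients in each, and suppose all are balanced. The windows are now independent grid experiments, each conditioned on the target's cell. In each of them, the honest fraction times the number of blanks is at least $(1-\theta)^2w$. Since $(1-\theta)^3\ge1-3\theta$, Lemma 9 and (8) show that each is bad with probability at most
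$$\frac{26\,\ell}{\theta^2(1-\theta)}\sqrt{\frac dw}\le\frac\theta{e^2}.$$
By (2), $S>\theta L$ has conditional probability at most $e^{-\theta L}\le e^{-3\ell}$. This proves (9).

*Step 2: from windows to the grid.* Put $m_0=(1-8\theta)\eta M$ and $B=\{j:\mu(j)>b_j/m_0\}$. The set $B$ is determined by $V$. We must bound
$$\tau:=\Pr[\Lambda<m_0]=\Pr[J_1\in B].$$
By the definition of $B$,
$$\mathbb E\sum_{j\in B}b_j\le m_0\,\mathbb E\sum_{j\in B}\mu(j)=m_0\tau.\tag{10}$$

Let $W$ be a uniform window. Then
$$\Pr[J_1\in B,\ W\text{ good}]=\mathbb E\big[\mathbf 1\{J_1\in B\}(1-\phi)\big]\ge(1-2\theta)(\tau-f).\tag{11}$$

Let $O$ record $W$ and the cells and messages of all clients outside $W$. The pair $(\sigma,W)$ is uniform among pairs with $\sigma(1)\in W$. Given $O$, the clients inside $W$, including the target, are therefore placed uniformly. So $\mu_W$ is the law of $J_1$ given $(O,V_W)$. Moreover, $(O,V_W)$ determines $V$, and hence $B$. Setting $b_j^W=\mu_W(j)=0$ for columns outside $W$, we obtain
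$$\Pr[J_1\in B,\ W\text{ good}]=\mathbb E\sum_{j\in B}\mu_W(j)\,\mathbf 1\Big\{\mu_W(j)\le\frac{b^W_j}{(1-3\theta)w}\Big\}\le\frac{\mathbb E\sum_{j\in B}b^W_j}{(1-3\theta)w}.\tag{12}$$

*Step 3: counting blanks in the window.* The numerator in (12) equals $\sum_{u\text{ blank}}\Pr[J_u\in B,\ \sigma(u)\in W]$. Let $p=(a-1)/(k-1)\le a/k$. We split the sum into three parts.

The target contributes $\tau\le\theta w\tau$.

A blank client outside the target's row and column lies in $W$ with conditional probability $p^2$. By (10), these clients contribute at most $p^2m_0\tau\le(1-8\theta)w\tau$.

Let $Z$ count the other blank clients in the target's row or column. Each lies in $W$ with conditional probability $p$. If $u$ is in the target's column, then $J_u=J_1$. If $u$ is in the target's row, exchanging the cells of $u$ and $1$ preserves both the distribution and $V$, so
$$\Pr[J_u\in B,\ I_u=I_1]=\Pr[J_1\in B,\ I_u=I_1].$$
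These clients therefore contribute exactly $p\,\mathbb E[Z\,\mathbf 1\{J_1\in B\}]$.

The variable $Z$ is hypergeometric with mean at most $2M/k$. Put $z=\theta wk/a\ge\theta w$. By (8),
$$\frac z{2M/k}=\frac{\theta\eta a}2\ge\frac{\theta\sqrt w}2\ge e^2.$$
So $\Pr[Z\ge z]\le e^{-\theta w}$ by (2). The contribution is at most $pz\tau+ne^{-\theta w}\le\theta w\tau+e^{-3\ell}$.

Adding the three parts bounds the numerator in (12) by $(1-6\theta)w\tau+e^{-3\ell}$. Together with (11), this gives
$$(1-5\theta)\tau-f\le(1-2\theta)(1-3\theta)(\tau-f)\le(1-6\theta)\tau+e^{-3\ell}.$$
By (9), $\tau\le3e^{-3\ell}/\theta^2=3\delta^3/(\theta^2n^3)\le\delta$. ∎

### A.5 Proof of Theorem 6(a)

Let $\eta\ge1-\gamma$ be the honest fraction. The number of blank clients is $M=1+\mathrm{Bin}(\eta n-1,\beta')$, and its mean is at least $\beta'\eta n\ge\nu/(2\lambda)$. By (2) and the hypothesis, except with probability $\delta/2$,
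$$M\ge(1-\theta)^2\beta\eta n.$$

Condition on a set of blank clients satisfying this inequality. The result is a grid experiment. Since $1-\beta'\ge\theta$, inequality (1) shows that each non-blank honest client has law
$$F_u=\frac{P_{x_u}-\beta'Q}{1-\beta'}\le\frac{\lambda\beta}\theta\,Q.$$
The symbol $\bot$ adds $1\le\lambda\beta/\theta$ to the sum defining $d$, so we may take $d=2\lambda\beta/\theta$. Then
$$\frac{\eta M}d\ge\frac{\theta\nu}{4\lambda}.$$

By the hypothesis, Lemma 10 applies with $\delta/2$ in place of $\delta$. Overall, with probability at least $1-\delta$,
$$\Lambda\ge(1-8\theta)(1-\theta)^2\beta\eta^2n\ge(1-\xi)\beta\nu\ge m.$$
Lemma 7 completes the proof. ∎

### A.6 Proof of Theorem 6(b)

Here we do not condition on the set of blank clients. For $u\ne1$ we have $\tilde P_u\ge\theta\beta Q$ on $\mathcal Y$ and $\tilde P_u(\bot)=\beta'\ge\theta/\lambda$. By (1), it follows that $\tilde P_u\ge(\theta/\lambda)\tilde P_v$ for every client $v$. With $p=\theta/(2\lambda)$,
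$$\tilde P_u\ge p\tilde P_1+p\tilde P_v\qquad\text{for all }u\ne1\text{ and all }v.\tag{13}$$

*One column.* Fix $k-1$ non-target clients. Compare the multiset of their messages plus one sample from $\tilde P_1$ with the same multiset plus one sample from $\tilde P_v$.

By (13), each fixed client samples from $\tilde P_1$ with probability $p$, from $\tilde P_v$ with probability $p$, and otherwise from a residual law. Let $N_0$ and $N_1$ count the first two choices. The two multisets are obtained by the same post-processing from $(N_0+1,N_1)$ and $(N_0,N_1+1)$. Given a pair $(n_0,n_1)$, this post-processing draws $n_0$ samples from $\tilde P_1$, draws $n_1$ from $\tilde P_v$, and draws residual samples for a uniform set of $k-n_0-n_1$ of the fixed clients.

The likelihood ratio of the two pairs at $(n_0,n_1)$ is $n_0/n_1$. Both counts are binomial with mean $z=p(k-1)\ge\theta k/(4\lambda)\ge5/\theta$. If $N_0\le(1+\theta/5)z$ and $N_1\ge(1-\theta/5)z$, then $(N_0+1)/N_1\le e^\theta$. By (2) and symmetry, the two multisets are $(\theta,\delta_0)$-indistinguishable with
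$$\delta_0=2\exp\big(-\theta^3k/(300\lambda)\big)\le\theta\delta/8,$$
where the last step uses the hypothesis.

*The target's column.* Exchanging the occupants of columns $j$ and $j'$ in the target's row is a bijection between placements with $J_1=j$ and placements with $J_1=j'$. Given a placement, the column multisets are independent. The exchange alters one sender in each of two columns. Composing over these columns and averaging over placements gives
$$(V\mid J_1=j)\simeq_{2\theta,\,2\delta_0}(V\mid J_1=j').$$

Let $B=\{j:\mu(j)>e^{3\theta}/k\}$ and $\tau=\Pr[J_1\in B]$. Then $\mathbb E|B|/k\le e^{-3\theta}\tau$. Since $J_1$ is uniform,
$$\tau=\frac1k\sum_j\Pr[j\in B\mid J_1=j]\le e^{2\theta}\,\frac{\mathbb E|B|}k+2\delta_0\le e^{-\theta}\tau+2\delta_0.$$
Thus $\tau\le4\delta_0/\theta\le\delta/2$.

Finally, $b_{J_1}$ has law $1+\mathrm{Bin}(k-1,\beta')$. By (2), it is at least $(1-\theta)^2\beta k$ except with probability $\delta/2$. So with probability at least $1-\delta$,
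$$\Lambda\ge(1-\theta)^2e^{-3\theta}\beta n\ge m.$$
Lemma 7 completes the proof. ∎

### A.7 Proof of Theorems 3 and 4

It remains to bound the privacy of $\mathcal U_m$, which we do by the method of [3].

**Lemma 11.** *If $\nu\ge800\lambda\log(2/\delta)$ and $m\ge\beta\nu/2$, then $\mathcal U_m(x)\simeq_{\epsilon,\delta/2}\mathcal U_m(x')$ for all $x,x'$, where $\epsilon=\epsilon_\star(\epsilon_0,\delta,\nu)\le\log2$.*

*Proof.* Put
$$\ell=\log(2/\delta),\qquad\kappa=e^\epsilon-1,\qquad v=\frac{2\beta(\lambda-1)^2}{\lambda+1}.$$
Then $\kappa^2=8v\ell/(\beta\nu)$ and $\kappa\le4\sqrt{\lambda\ell/\nu}\le1$.

Let $f=P_x/Q$ and $f'=P_{x'}/Q$, and take all expectations under $Q$. By (1), $|f-f'|\le(\lambda-1)\beta$ and $\mathbb Ef'^2\le\lambda\beta$. Local privacy also gives $|f-f'|\le\frac{\lambda-1}{\lambda+1}(f+f')$. Hence
$$\mathbb E(f-f')^2\le v,\qquad\kappa^2\,\mathbb Ef'^2\le8v\ell\lambda/\nu\le v/100.$$
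So $G=f-e^\epsilon f'$ satisfies $\mathbb EG=-\kappa$, $G\le(\lambda-1)\beta$ and $\mathbb EG^2\le1.21v$.

Take $s=\kappa/(2v)$. Then $sG\le\sqrt{(\lambda+1)\ell/\nu}\le1$. Since $e^z\le1+z+\frac34z^2$ for $z\le1$,
$$\mathbb Ee^{sG}\le1-s\kappa+s^2v\le e^{-\kappa^2/(4v)}.$$

The density of $\mathcal U_m(x)$ with respect to $Q^{\otimes m}$ is $\frac1m\sum_tf(y_t)$. Let $G_1,\dots,G_m$ be independent copies of $G$. Using $z_+\le e^{sz}/s$, every event $E$ satisfies
$$\Pr[\mathcal U_m(x)\in E]-e^\epsilon\Pr[\mathcal U_m(x')\in E]\le\mathbb E\Big[\frac1m\sum_tG_t\Big]_+\le\frac1{sm}\,e^{-m\kappa^2/(4v)}.$$
Here $m\kappa^2/(4v)=2m\ell/(\beta\nu)\ge\ell$, and consequently $sm\ge2\ell/\kappa\ge1$. The right side is at most $e^{-\ell}=\delta/2$. Exchanging $x$ and $x'$ gives the other direction. ∎

To prove Theorems 3 and 4, apply Theorem 6(a) and 6(b), respectively, with $\xi=1/4$ and with $\delta/6$ in place of $\delta$. For large $C$ we have $\nu\ge800\lambda\log(2/\delta)$. Also $\beta\nu\ge\nu/\lambda\ge4$, so $m=\lfloor3\beta\nu/4\rfloor\ge\beta\nu/2$.

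By Lemma 11 and post-processing, every event $E$ satisfies
$$\Pr[\mathsf{View}(x)\in E]\le e^\epsilon\Pr[\mathsf{View}(x')\in E]+\frac\delta2+(1+e^\epsilon)\frac\delta6.$$
Since $e^\epsilon\le2$, the additive term is at most $\delta$. ∎

### A.8 Proof of Theorem 5

We use the datasets and the test from [2, Theorem 5]. In dataset $D_b$, the target holds $b\in\{0,1\}$, the rest of its row holds $1$, and all other clients hold $0$. Each bit is flipped with probability $p=1/(\lambda+1)\le1/4$. Let $E$ be the event that some output column contains only zeros.

The other $k-1$ rows all send zero to a given column with probability
$$z=(1-p)^{k-1}\ge e^{-k/\lambda}\ge20\delta.$$
Given the placement, the columns are independent. Each is all zero with probability $pz$, except that under $D_0$ the target's column is all zero with probability $(1-p)z$. Thus $\Pr_{D_1}[E]\le kpz\le kz/\lambda$, and
$$\Pr_{D_0}[E]-\Pr_{D_1}[E]=(1-pz)^{k-1}(1-2p)z.$$

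Since $(k-1)pz\le(k-1)p\,e^{-(k-1)p}\le1/e$, this difference is at least $(1-1/e)z/2\ge0.3z$. If the protocol is $(\epsilon,\delta)$-DP, then
$$(e^\epsilon-1)\frac{kz}\lambda\ge0.3z-\delta\ge\frac z4.$$
Therefore $e^\epsilon-1\ge\lambda/(4k)$. ∎
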